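# Sharp Stability Thresholds and Brittleness of GEM Posteriors for Correlation Functions on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Porcu et al. (2021) place a stick-breaking prior on the Schoenberg coefficients of a correlation function and state that the posterior is locally Lipschitz in the data for the Hellinger distance. We determine how much of this stability is available, for noiseless Gaussian data with known mean and variance. Under an untruncated GEM$(\alpha,\vartheta)$ prior, with $N\ge2$ distinct sites and $m$ replicates, the statement holds if and only if $m(N-1)\le 2(\vartheta+\alpha-1)$. Past this threshold we find the exact Hölder exponent, the point at which continuity is lost, and all data for which Bayes' formula fails. On $\mathbb S^2$ the instability comes close to typical data. For uniformly random sites and any true correlation function, an adversarial perturbation of mean square $O(N^{-1/17})$ per observation makes the posterior concentrate on functions that are nearly constant away from the distances $0$ and $\pi$. In dimension at least two we characterize the priors that are stable for every design. On the circle we construct a beta stick-breaking prior whose posterior, for almost all designs with $N>2m$, is weakly discontinuous at almost every data set.

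**Keywords:** Bayesian brittleness, Hellinger distance, Schoenberg coefficients, spheres, stick-breaking, well-posedness.

## 1 Introduction

Global data sets are interpolated, filtered and compressed before they are analyzed. A method for estimating their correlation function should therefore give similar answers for similar inputs. This paper shows how far that requirement can be met by nonparametric priors on the spectrum.

### 1.1 Context and State of the Art

A continuous isotropic correlation function on a sphere is determined by a probability sequence, its Schoenberg coefficients (Schoenberg, 1942; Gneiting, 2013). Porcu et al. (2021) assign a stick-breaking law to this sequence, with the GEM distribution as the main example. They prove that the resulting prior has full support. Their Proposition 7 expresses the posterior through Bayes' formula. Their Theorem 8 asserts that it is Lipschitz on bounded sets of data, which they interpret as robustness.

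One would like to strengthen this to a guarantee that is uniform in the number of sites. We show that Theorem 8 is false as stated, identify the range in which it is true, and prove that the failure approaches ordinary data as the design grows. Proposition 7 remains valid for almost every data set.

### 1.2 Stability of Posteriors: Literature Review

Local Lipschitz continuity in the Hellinger distance is the notion of well-posedness of Stuart (2010). Latz (2020) obtains continuity when the likelihood is positive, continuous in the data and dominated by a prior-integrable function. These are sufficient conditions. In the present model domination can fail, because the covariance matrix can be nearly singular.

The closest negative results known to us are the following. Fernández and Steel (1999) show that the marginal density of a particular sample can be infinite under a proper prior, and study scale mixtures of normals in detail. Karvonen and Oates (2023) prove that Gaussian process interpolation with a maximum likelihood lengthscale is ill-posed at constant data. Both works concern exceptional samples of fixed size. We determine the whole exceptional set and the exact modulus of continuity for a fully Bayesian nonparametric model, and we bound the distance from that set to typical samples.

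The term *brittleness* comes from Owhadi et al. (2015), who perturb the prior and the model. We keep both fixed. Naveiro et al. (2026) study attacks that steer a posterior by tampering with the sample, for instance by deleting observations. Here all observations are kept and the relative size of the change tends to zero.

### 1.3 Our Contribution

The results fall into four groups.

- (a) **Existence.** For GEM priors, in every dimension and for any distinct sites, Bayes' formula fails exactly on an explicit finite union of spaces of band-limited data.
- (b) **Sharp modulus of continuity.** In the same setting, the optimal Hölder exponent is $\min\{1,\vartheta+\alpha-m(N-1)/2\}$ when this number is positive, with exponent one meaning Lipschitz. Otherwise no continuous version of the posterior exists.
- (c) **Brittleness.** On $\mathbb S^2$ with uniformly random sites, a perturbation of vanishing relative size erases a growing number of Schoenberg coefficients from the GEM posterior. With a hyperprior and suitable determinantal designs, a perturbation of bounded expected *total* size erases any fixed number of them.
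- (d) **Other priors.** For $d\ge2$, stability for all designs is equivalent to a moment condition, and stability near almost every data set always holds. The latter can fail on the circle.

Section 2 fixes the notation. Sections 3, 4 and 5 state the results, Section 6 evaluates them in two concrete settings, and Section 7 discusses their limits. All proofs are in the Supplementary Material at the end.

## 2 Mathematical Background

### 2.1 Correlation Functions, Likelihood and Posterior

Let $1\le d\le\infty$. The class $\Psi_d$ of continuous isotropic correlation functions on $\mathbb S^d$ consists of the functions
$$\psi^{(b)}(\theta)=\sum_{n\ge0}b_nc_n(\cos\theta),\qquad b_n\ge0,\quad \sum_nb_n=1 .$$
Here $c_n$ is the Gegenbauer polynomial normalized by $c_n(1)=1$, and $c_n(t)=t^n$ if $d=\infty$. We give $\Psi_d$ the uniform topology.

Fix distinct sites $x_1,\dots,x_N$, with $N\ge2$, and put
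$$\Sigma_n=\big(c_n(x_i^\top x_j)\big)_{i,j},\qquad \Sigma(b)=\sum_nb_n\Sigma_n .$$
In the positive semidefinite order, $0\preceq\Sigma_n\preceq NI$. The data form a matrix $z\in\mathbb R^{N\times m}$ whose columns are independent replicates of a centered Gaussian field with unit variance. We write $\|z\|$ for the Frobenius norm. Up to a constant, the likelihood and the marginal density are
$$f(z;b)=\det\Sigma(b)^{-m/2}\exp\{-\tfrac12\operatorname{tr}z^\top\Sigma(b)^{-1}z\},\qquad M(z)=\mathbb E f(z;B),$$
where $B$ has prior law $\mathbb P$. All priors below make $\Sigma(B)$ almost surely nonsingular.

If $M(z)<\infty$, the posterior $\mathbb P^z$ has density $f(z;\cdot)/M(z)$ with respect to $\mathbb P$. This covers almost every $z$. A *version* of the posterior is a probability kernel equal to $\mathbb P^z$ for Lebesgue-almost every $z$. The Hellinger distance $d_H$ is the $L^2$ distance between square roots of densities.

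### 2.2 Priors

A stick-breaking prior sets $B_n=W_n\prod_{j<n}(1-W_j)$, with independent $W_n\in(0,1)$. Write $T_n=\sum_{j\ge n}B_j$. The GEM$(\alpha,\vartheta)$ prior has
$$W_n\sim\mathrm{Beta}\big(1-\alpha,\ \vartheta+(n+1)\alpha\big),\qquad 0\le\alpha<1,\quad\vartheta>-\alpha .$$
By a *hierarchical prior* we mean a mixture of GEM priors in which $(\alpha,\vartheta)$ has a positive density on $\{0<\alpha<1,\ \vartheta>-\alpha\}$ and $\mathbb Ee^{t\vartheta}<\infty$ for all $t>0$. This includes the prior (21)–(23) of Porcu et al. (2021).

### 2.3 Band-Limited Data

Throughout, $S$ is a finite nonempty set of degrees. Define
$$V_S=\sum_{n\in S}\operatorname{range}\Sigma_n,\qquad k(S)=N-\dim V_S .$$
For finite $d$, the space $V_S$ is spanned by the values at the sites of the spherical harmonics with degrees in $S$. We call $S$ *deficient* if $k(S)>0$. Let $V_S^m$ be the space of data with all columns in $V_S$.

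The *gaps* of $S$ are the degrees below $\max S$ that are not in $S$. Let $g(S)$ be their number. Put
$$\kappa(S)=\begin{cases}\vartheta+\alpha|S|+g(S)&\text{for a GEM prior,}\\ g(S)&\text{for a hierarchical prior,}\end{cases}\qquad \gamma(S)=\kappa(S)-\frac{m\,k(S)}2. \tag{1}$$

These numbers describe a competition. Making the coefficients outside $S$ of order $\varepsilon$ costs roughly $\varepsilon^{\kappa(S)}$ in prior probability. For data in $V_S^m$, it multiplies the likelihood by $\varepsilon^{-mk(S)/2}$.

## 3 Existence of the Posterior and Its Modulus of Continuity

The first result shows that this competition is the only obstruction to Bayes' formula.

**Theorem 1.** *Let $1\le d\le\infty$, let the sites be distinct, and let $B\sim\mathrm{GEM}(\alpha,\vartheta)$. Then $M(z)=\infty$ if and only if $z\in V_S^m$ for some $S$ with $\gamma(S)\le0$. There are finitely many such $S$.*

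The smallest value of $\gamma$ is
$$\gamma_*=\gamma(\{0\})=\vartheta+\alpha-\frac{m(N-1)}2 .$$

**Theorem 2.** *Under the assumptions of Theorem 1, the following hold for the Hellinger distance.*

1. *If $\gamma_*\ge1$, then $z\mapsto\mathbb P^z$ is Lipschitz on bounded sets.*
2. *If $0<\gamma_*<1$, it is Hölder with exponent $\gamma_*$ on bounded sets, and with no larger exponent at $z=0$.*
3. *If $\gamma_*\le0$, then $M(z)=\infty$ whenever $z$ has constant columns. No version of the posterior is continuous at any point where $M=\infty$.*

*Under a hierarchical prior, the conclusions of part 3 hold for all $N\ge2$ and $m\ge1$.*

Neither threshold depends on the dimension or on the positions of the sites.

## 4 Brittleness on the Two-Dimensional Sphere

Theorems 1 and 2 concern a null set, and might seem harmless for that reason. We now describe the posterior near this set and show how close the set is to typical data.

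Let $d=2$ and $h(S)=\sum_{n\in S}(2n+1)$. Call the sites *generic* if no two are antipodal and $\dim V_S=\min\{N,h(S)\}$ for all $S$. Almost every design is generic, because spherical harmonics are linearly independent real-analytic functions.

**Proposition 3.** *Let the sites in $\mathbb S^2$ be generic and the prior be GEM or hierarchical. Suppose that $\gamma(S)<0$, and that $0\in S$ or $m\ge3$. Then $M=\infty$ on $V_S^m$. For each $\zeta>0$, every neighborhood of every point of $V_S^m$ contains a nonempty open set on which $M<\infty$ and*
$$\mathbb P^z\Big(\sum_{n\notin S}B_n>\zeta\Big)<\zeta .$$

A weaker metric therefore need not restore continuity. If $m\ge3$ and $\gamma(\{1\})<0$, take $S=\{0\}$ and $S=\{1\}$. The posterior mean of $\psi(\theta)$ then approaches both $1$ and $\cos\theta$ on open sets arbitrarily near $z=0$.

Call a data set $z^\circ$ *$K$-blind* if $M(z^\circ)=\infty$ and, for each $\zeta>0$, every neighborhood of $z^\circ$ contains a nonempty open set on which $M<\infty$ and
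$$\mathbb P^z(B_1+\dots+B_{K-1}>\zeta)<\zeta .$$
Legendre polynomials satisfy $|c_n(\cos\theta)|\le(n\sin\theta)^{-1/2}$ (Szegő, 1975, Theorem 7.3.3). On those open sets the posterior thus assigns probability above $1-\zeta$ to
$$|\psi^{(B)}(\theta)-B_0|\le\zeta+(K\sin\theta)^{-1/2}\qquad\text{for all }0<\theta<\pi .$$
For large $K$, it concludes that correlation hardly varies with distance, except near $0$ and $\pi$.

In the next two theorems, $Z$ holds the values at the sites of $m$ independent fields with correlation function $\psi_0$. The fields are independent of the sites, and $\mathbb E\|Z\|^2=mN$. The matrix $Z^\circ$ is obtained by projecting each column of $Z$ orthogonally onto a subspace that depends on neither the fields nor $\psi_0$.

**Theorem 4.** *Let the prior be GEM or hierarchical, and let the sites be independent and uniform on $\mathbb S^2$. There are an absolute constant $C$ and a number $N_0$, depending only on the prior, with the following property. For all $N\ge N_0$, $m\ge1$ and $\psi_0\in\Psi_2$, there is such a projection $Z^\circ$ that is almost surely $\lceil N^{16/17}\rceil$-blind and satisfies*
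$$\frac{\mathbb E\|Z-Z^\circ\|^2}{mN}\le C\,N^{-1/17}.$$

Much smaller perturbations suffice for other designs. The laws in the next theorem have densities proportional to a Gram determinant of spherical harmonics, and they do not depend on $\psi_0$.

**Theorem 5.** *In each of the following cases, there are an absolutely continuous, rotation invariant law for the sites in $\mathbb S^2$ and a projection $Z^\circ$ such that, for every $\psi_0\in\Psi_2$, the matrix $Z^\circ$ is almost surely $K$-blind and obeys the stated bound.*

1. *For a GEM prior, $N\ge N_0(\vartheta)$, $m\ge1$ and $K=\lceil\sqrt N\rceil$,*
$$\mathbb E\|Z-Z^\circ\|^2\le13\,m\lceil\sqrt N\rceil .$$
2. *For a hierarchical prior, $K\ge2$, $N\ge N_0(K)$ and $m\ge1$,*
$$\mathbb E\|Z-Z^\circ\|^2\le2(K+m+1).$$

The last bound is a sum over all $mN$ observations, and it does not grow with $N$.

These perturbations do not remove the information about low degrees from the data. Consider
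$$\hat b_n(z)=\frac{(2n+1)\operatorname{tr}z^\top\Sigma_nz}{mN^2}.$$
For uniform sites its expectation is $(1-1/N)b_n^0+(2n+1)/N$, where $b^0$ is the Schoenberg sequence of $\psi_0$. Since $\Sigma_n\preceq NI$, the function $\hat b_n^{1/2}$ is Lipschitz with constant $\sqrt{2n+1}$ for the norm $\|z\|/\sqrt{mN}$. For fixed $n\ge1$, this estimator barely moves under a perturbation that drives the posterior of $B_n$ to zero.

## 5 Stability Under Other Priors

Let $T_n^+$ and $T_n^-$ be the sums of $B_j$ over even and odd $j\ge n$, respectively.

**Theorem 6.** *Let $2\le d\le\infty$, and consider any prior under which $\psi^{(B)}$ is almost surely strictly positive definite.*

1. *For any distinct sites and any $m$, there is a finite union of proper subspaces of $\mathbb R^{N\times m}$ outside which $M$ is finite and the posterior is locally Lipschitz for $d_H$.*
2. *The following are equivalent.*
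   - *(i) For all distinct sites and all $m$, $M$ is finite and the posterior is Lipschitz for $d_H$ on bounded sets.*
   - *(ii) For all distinct sites and $m=1$, $M(0)<\infty$.*
   - *(iii) Every $T_n^+$ and $T_n^-$ has finite negative moments of all orders.*

Since $T_n^\pm\ge\min(B_n,B_{n+1})$, condition (iii) holds for independent, identically distributed sticks with Gaussian logits. These priors also have full support, by Theorem 1 of Porcu et al. (2021).

Since $T_1^\pm\le1-W_0$, condition (iii) fails for all beta sticks. It also fails when the probit $X$ of $W_0$ is a nondegenerate Gaussian variable, because $1-W_0\le e^{-X^2/2}$ for $X>0$.

Part 1 of Theorem 6 has no counterpart on the circle.

**Theorem 7.** *Let $d=1$ and take independent sticks $W_n\sim\mathrm{Beta}(2^{-n-2},2^{-n-2})$. Suppose that $N>2m$ and that the angles of the sites, together with $2\pi$, are rationally independent. Then $M=\infty$ on a dense set, and every version of the posterior is discontinuous for weak convergence at Lebesgue-almost every $z$.*

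These sticks have full support and mean $1/2$, so they satisfy all the hypotheses of Theorems 1 and 8 of Porcu et al. (2021).

## 6 Illustration

The first simulation in Porcu et al. (2021) generates coefficients with $\vartheta=3$ and $\alpha=0.3$. If this law is used as the prior and $m=1$, Theorem 2 gives the following.

| Number of sites | Behavior of the posterior in $d_H$ |
|---|---|
| $N\le5$ | locally Lipschitz |
| $N=6$ | exact Hölder exponent $0.8$ |
| $N=7$ | exact Hölder exponent $0.3$ |
| $N\ge8$ | no continuous version |

Their temperature analysis has $N=100$, $m=90$ and a hierarchical prior. For generic sites, $S=\{15,16,17\}$ gives $h(S)=99$, $k(S)=1$ and $\gamma(S)=15-45<0$. The space $V_S$ is a hyperplane, so any data set can be moved into $V_S^m$ by altering the records at a single site. By Proposition 3, an arbitrarily small further change makes the untruncated posterior concentrate on degrees 15, 16 and 17. This example makes no claim about the size of the first alteration.

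## 7 Conclusion and Discussion

The prior cost of switching off spherical harmonics is counted in degrees, while the gain in likelihood is counted in dimensions. On $\mathbb S^2$ a high degree carries many dimensions. A band of such degrees can therefore nearly interpolate a field and still leave enough dimensions empty to overwhelm a GEM prior.

The perturbations in Section 4 are adversarial, and the open sets they reach may be very small. We make no claim about random noise or truncated priors, and we do not claim that the exponent $1/17$ is optimal. Gaussian logits restore well-posedness for each fixed $N$ when $d\ge2$. Whether they also prevent brittleness as $N$ grows is open.

## Supplementary Material

Write $\lambda$ for the least eigenvalue of $\Sigma(B)$, $\Pi_S$ for the orthogonal projection onto $V_S$, and $\delta_S(z)=\|(I-\Pi_S)z\|$. Define
$$d\mathbb Q=\det\Sigma(B)^{-m/2}\,d\mathbb P,\qquad F_z=\exp\{-\tfrac14\operatorname{tr}z^\top\Sigma(B)^{-1}z\},$$
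so that $M(z)=\int F_z^2\,d\mathbb Q$. Unless called absolute, constants $c,C>0$ may depend on the sites, $m$, the prior and the sets of degrees involved. For matrices, $\asymp$ means two-sided comparison up to constants in the positive semidefinite order.

### Part A. Nearly Singular Covariance Matrices

**Lemma 1.** *Let $A_{ij}=1$ if $x_j=-x_i$, and $A_{ij}=0$ otherwise. If $d\ge2$, then for all large $n$,*
$$\tfrac12\{I+(-1)^nA\}\preceq\Sigma_n\preceq2\{I+(-1)^nA\}. \tag{2}$$
*For every $d$ there is $R$ such that no set containing $R$ consecutive degrees is deficient.*

*Proof.* For $d\ge2$ we have $c_n(t)\to0$ when $|t|<1$, and $c_n(-t)=(-1)^nc_n(t)$. Hence $\Sigma_n-\{I+(-1)^nA\}\to0$, and $\Sigma_n$ vanishes on the kernel of $I+(-1)^nA$. This gives (2), which shows that two consecutive large degrees have full rank together.

For $d=1$ and angles $\omega_j$, we have $v^\top\Sigma_nv=|\sum_jv_je^{in\omega_j}|^2$. Vandermonde's determinant shows that $R=N$ works. $\square$

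**Lemma 2.** *Fix positive semidefinite matrices $A_0,\dots,A_J$. Let $t_0\ge\dots\ge t_J\ge0$ be such that $\Gamma=\sum_jt_jA_j$ is nonsingular. Put $U_j=\sum_{i<j}\operatorname{range}A_i$, let $k_j$ be its codimension, and let $\ell$ be the last index with $k_\ell>0$. With constants independent of the $t_j$,*
$$\det\Gamma\asymp t_0^N\prod_{j=1}^\ell(t_j/t_{j-1})^{k_j},\qquad \lambda_{\min}(\Gamma)\asymp t_\ell,\qquad v^\top\Gamma^{-1}v\ge c\,\frac{\operatorname{dist}(v,U_j)^2}{t_j}\quad(j\le\ell).$$

*Proof.* With $t_{J+1}=0$, we have $\Gamma=\sum_j(t_j-t_{j+1})(A_0+\dots+A_j)$. Each partial sum is comparable to the projection onto $U_{j+1}$. Thus $\Gamma$ is comparable to the matrix that acts as $t_j$ on $U_{j+1}\ominus U_j$, for which the three claims are immediate. $\square$

For independent sticks $W_n\sim\mathrm{Beta}(p_n,q_n)$, extend (1) by
$$\kappa(S)=q_{\max S}+\sum_{n\text{ a gap of }S}p_n .$$
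This agrees with (1) for GEM priors.

**Lemma 3.** *Let the sticks be independent beta variables and let $S$ be deficient. For $0<\varepsilon\le1/4$ there are events $\mathcal E_\varepsilon$, disjoint for $\varepsilon=2^{-2},2^{-3},\dots$, on which $\Sigma(B)\asymp\Pi_S+\varepsilon(I-\Pi_S)$, and such that $\mathbb Q(\mathcal E_\varepsilon)\ge c\varepsilon^{\gamma(S)}$. Consequently,*
$$M(z)\ge c\,\varepsilon^{\gamma(S)}\exp\{-C\|z\|^2-C\delta_S(z)^2/\varepsilon\}, \tag{3}$$
*and $M=\infty$ on $V_S^m$ if $\gamma(S)\le0$. For a hierarchical prior the same holds with $\gamma(S)$ replaced by any larger number.*

*Proof.* Fix $J>\max(R,\max S)$. Let $\mathcal E_\varepsilon$ be the event on which:

- $W_n\in[\varepsilon,2\varepsilon)$ at every gap $n$;
- $1-W_{\max S}\in[\varepsilon,2\varepsilon)$;
- $W_n\in[1/3,2/3]$ for all other $n<J$.

Its probability is of order $\varepsilon^{\kappa(S)}$. On it, $B_n\asymp1$ for $n\in S$, while $T_J$ and the other $B_n$ with $n<J$ are of order $\varepsilon$. Since $\sum_{n<J}\Sigma_n$ is nonsingular, the matrix comparison follows, and $\det\Sigma(B)\asymp\varepsilon^{k(S)}$.

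Integrating $F_z^2$ over $\mathcal E_\varepsilon$ gives (3). Summing these integrals over dyadic $\varepsilon$ gives the divergence. For a hierarchical prior, restrict to a compact set of hyperparameters of positive probability on which $\vartheta+\alpha|S|$ is as small as required. $\square$

For upper bounds we split the simplex according to the order of its coordinates. This is the familiar sector decomposition of a singular integral. The exponents play the role of the thresholds in singular learning theory (Watanabe, 2009).

Fix a large $J$. Arrange $B_0,\dots,B_{J-1},T_J$, indexed by $0,\dots,J$, in decreasing order $t_0\ge\dots\ge t_J$. Then $t_0\ge1/(J+1)$. Let $S_j$ be the set of indices of the $j$ largest entries, and put $y_j=t_j/t_{j-1}$. Sets containing the index $J$ are treated in one of two ways.

*Case I: GEM prior, arbitrary sites.* If $J\in S$, put
$$k(S)=k(S\setminus\{J\}),\qquad \kappa(S)=(1-\alpha)(J+1-|S|),\qquad \delta_S=0,$$
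where $k(\emptyset)=N$, and define $\gamma(S)$ as in (1). If $k(S)>0$, Lemma 1 gives $J+1-|S|\ge\lfloor J/R\rfloor$. We take $J$ so large that $\gamma(S)\ge2$ for all these sets.

*Case II: GEM or hierarchical prior, $d\ge2$, no antipodal sites.* We take $J$ so large that (2) holds for $n\ge J$, and put $k(S)=0$ if $J\in S$.

In both cases let $\ell$ be the last index with $k(S_\ell)>0$. Given an ordering and $\eta_1,\dots,\eta_\ell\in\{1,\frac12,\frac14,\dots\}$, a *cell* is the event that this ordering occurs and $\eta_j/2<y_j\le\eta_j$ for $1\le j\le\ell$.

**Lemma 4.** *In both cases, every cell $\mathcal C$ satisfies $\mathbb Q(\mathcal C)\le C\prod_{j=1}^{\ell}\eta_j^{\gamma(S_j)}$. On $\mathcal C$,*
$$\lambda\ge c\,\eta_1\cdots\eta_\ell,\qquad F_z^2\le\prod_{j=1}^{\ell}\exp\Big\{-\frac{c\,\delta_{S_j}(z)^2}{\eta_1\cdots\eta_j}\Big\}.$$

*Proof.* The matrix $\sum_{n\ge J}B_n\Sigma_n$ lies between $0$ and $NT_JI$. In Case II it is comparable to $T_JI$. Apply Lemma 2 to the resulting lower and upper bounds for $\Sigma(B)$, and average the $\ell$ lower bounds for the quadratic form. This gives the displayed inequalities and
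$$\det\Sigma(B)\ge c\prod_j\eta_j^{k(S_j)}.$$
It remains to show that $\mathbb P(\mathcal C)\le C\prod_j\eta_j^{\kappa(S_j)}$.

For $n<J$ we have $B_n=t_0\prod_{j:\,n\notin S_j}y_j$. For $n\le J$, the largest entry with index at least $n$ equals $t_0\prod_{j:\,\max S_j<n}y_j$, and $T_n$ lies between this number and $J+1$ times it. Put $\eta_j=1$ for $j>\ell$. Then, on $\mathcal C$,
$$W_n=\frac{B_n}{T_n}\le\prod_{j:\ n\text{ a gap of }S_j}\eta_j,\qquad 1-W_n=\frac{T_{n+1}}{T_n}\le(J+1)\prod_{j:\ \max S_j=n}\eta_j .$$
The sets $S_j$ are nested, so for each $n$ at most one of the two products is nonempty.

If $W\sim\mathrm{Beta}(p,q)$ with $p\le1$, then
$$\mathbb P(W\le u)\le2^{2+q}u^p,\qquad \mathbb P(1-W\le u)\le u^q .$$
The first bound follows from $\int_0^1w^{p-1}(1-w)^{q-1}dw\ge2^{-p-q}/p$. The second follows by comparison with $\mathrm{Beta}(1,q)$.

Multiplying over the independent sticks proves the claim for GEM priors, with a constant at most $e^{C(1+|\vartheta|)}$, where $C$ depends only on $J$. In Case II this constant is integrable under the hyperprior, and $\vartheta+\alpha|S|+g(S)\ge g(S)$. The hierarchical case follows. $\square$

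### Part B. Proofs for Section 3

**Proof of Theorem 1.** If $\gamma(S)\le0$, then $S$ is deficient and Lemma 3 gives $M=\infty$ on $V_S^m$. Lemma 1 gives
$$\lfloor(\max S+1)/R\rfloor\le g(S)\le mN/2,$$
so there are finitely many such sets.

Conversely, suppose that $\delta_S(z)>0$ whenever $\gamma(S)\le0$. By Lemma 4 in Case I, each ordering contributes to $M(z)$ at most
$$C\prod_{j=1}^{\ell}\ \sum_{\eta\text{ dyadic}}\eta^{\gamma(S_j)}e^{-c\delta_{S_j}(z)^2/\eta}.$$
In each factor $\gamma(S_j)>0$ or $\delta_{S_j}(z)>0$, so the product is finite. $\square$

**Proof of Theorem 2.** We first note that $\gamma(S)\ge\gamma_*+1/2$ for every set of degrees $S\ne\{0\}$. Indeed, $k(S)\le N-1$ always. If $S$ has a gap, then $\kappa(S)\ge\vartheta+\alpha+1$. Otherwise $S\supset\{0,1\}$, and $k(S)\le N-2$ because the sites are distinct.

*Upper bounds.* Let $\gamma_*>0$, $a=\min(1,\gamma_*)$ and $\delta=\|z-z'\|$. By Theorem 1, $\mathbb Q$ is finite. The function $M$ is bounded below on bounded sets, and
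$$d_H(\mathbb P^z,\mathbb P^{z'})\le2M(z)^{-1/2}\|F_z-F_{z'}\|_{L^2(\mathbb Q)}. \tag{4}$$
It therefore suffices to prove $\int(F_z-F_{z'})^2d\mathbb Q\le C\delta^{2a}$. The map $u\mapsto e^{-\|u\|^2/4}$ is 1-Lipschitz, so
$$(F_z-F_{z'})^2\le\min(1,\delta^2/\lambda)\le(\delta^2/\lambda)^a. \tag{5}$$

By Lemma 4, a cell contributes at most $C\prod_j\eta_j^{\gamma(S_j)-a}$ to $\int\lambda^{-a}d\mathbb Q$. All exponents are positive, except possibly the first when $S_1=\{0\}$. In that case $W_0\le1/2$ forces $\eta_1\ge1/J$. Hence
$$\int_{\{W_0\le1/2\}}\lambda^{-a}\,d\mathbb Q<\infty, \tag{6}$$
and (5) gives the required bound on $\{W_0\le1/2\}$.

For the complementary event put $\varepsilon=1-W_0$ and $e=N^{-1/2}(1,\dots,1)^\top$. Then
$$\Sigma(B)=(1-\varepsilon)Nee^\top+\varepsilon\Gamma,$$
where $\Gamma$ is independent of $\varepsilon$ and $0\prec\Gamma\preceq NI$. Let $\Pi$ be the projection onto $e^\perp$. Let $\Gamma_\perp$ be the compression of $\Gamma$ to $e^\perp$, and $\mu$ its least eigenvalue. With $v=e-\Gamma_\perp^{-1}\Pi\Gamma e$, block inversion gives
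$$\det\Sigma(B)=\varepsilon^{N-1}s\det\Gamma_\perp,\qquad F_z=\exp\Big\{-\frac{r(z)^2}{4\varepsilon}\Big\}\exp\Big\{-\frac{\|v^\top z\|^2}{4s}\Big\}. \tag{7}$$
Here $r(z)=\|\Gamma_\perp^{-1/2}\Pi z\|$, the Schur complement $s$ lies in $[(1-\varepsilon)N,N]$, and $\|v\|^2\le1+N/\mu\le2N/\mu$. Since $\lambda\le\mu$ and $\det\Sigma(B)\le N\det\Gamma_\perp$, independence and (6) imply
$$\mathbb E\{\mu^{-a}\det\Gamma_\perp^{-m/2}\}<\infty. \tag{8}$$

On $\{\varepsilon<1/2\}$, the distribution of $(\varepsilon,\Gamma)$ under $\mathbb Q$ is bounded by $C\varepsilon^{a-1}\det\Gamma_\perp^{-m/2}\,d\varepsilon\,\mathbb P(d\Gamma)$. The squared change in the second exponential in (7) is at most $(4\delta^2/\mu)^a$. For the first, we have $|r(z)-r(z')|\le\delta/\sqrt\mu$, and for all $r,r'\ge0$,
$$\int_0^1\big(e^{-r^2/4\varepsilon}-e^{-r'^2/4\varepsilon}\big)^2\varepsilon^{a-1}d\varepsilon\le C|r-r'|^{2a}.$$
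When $a<1$, this follows by bounding the square by $\min\{1,|r-r'|^2/\varepsilon\}$. When $a=1$, it follows from the Cauchy–Schwarz inequality and $\int_0^\infty(\partial_re^{-r^2/4\varepsilon})^2d\varepsilon=1/2$ for $r>0$. Integrating over $\Gamma$ and using (8) proves the upper bounds in parts 1 and 2.

*Sharpness in part 2.* Let $z=\delta u$, where $\|u\|=1$ and the columns of $u$ are orthogonal to $e$. Apply Lemma 3 with $S=\{0\}$ and $\varepsilon=c_1\delta^2$. For a small constant $c_1$, we have $F_z\le1/4$ on $\mathcal E_\varepsilon$, whereas $F_0=1$. Dominated convergence gives $M(z)\to M(0)$ as $\delta\to0$. Hence, for small $\delta$,
$$d_H(\mathbb P^0,\mathbb P^z)^2\ge c\,\mathbb Q(\mathcal E_\varepsilon)\ge c\,\delta^{2\gamma_*}.$$

*Part 3 and hierarchical priors.* Lemma 3 with $S=\{0\}$ gives the divergence. The function $D(b)=\det\Sigma(b)^{m/2}$ takes values in $[0,1]$, is positive $\mathbb P$-almost surely, and satisfies
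$$\int D\,d\mathbb P^z\le1/M(z). \tag{9}$$
By Fatou's lemma $M$ is lower semicontinuous. If $M(z_0)=\infty$, the right side of (9) therefore tends to zero as $z\to z_0$.

Suppose that a version is continuous at $z_0$. Its value there is a total variation limit of measures $\mathbb P^z$. That limit is absolutely continuous with respect to $\mathbb P$ and gives $D$ integral zero, which is impossible. $\square$

### Part C. Proofs for Section 4

**Proof of Proposition 3.** The divergence follows from Lemma 3. We use Case II with $J>\max S$. Below, $S'$ ranges over the deficient subsets of $\{0,\dots,J-1\}$.

Genericity has two consequences. First, $V_S\subset V_{S'}$ implies $S\subset S'$. Second,
$$\gamma(S')\ge\gamma(S)+\tfrac12\qquad\text{if }S'\supsetneq S. \tag{10}$$
Indeed, adding a degree $n$ lowers $\kappa$ by at most $1$ and lowers $k$ by $2n+1$. Our hypothesis ensures that $m(2n+1)\ge3$.

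It suffices to treat the dense set of $z_0\in V_S^m$ that lie in $V_{S'}^m$ only when $S'\supset S$. Let $u$ range over a closed ball disjoint from all the $V_{S'}^m$, and put $z=z_0+\delta u$. As $\delta\to0$, uniformly in $u$, we have $\delta_{S'}(z)\asymp\delta$ if $S'\supset S$, and $\delta_{S'}(z)\ge c$ otherwise. In particular, $M(z)<\infty$ by Lemma 4.

Consider a cell that meets the event $\mathcal B=\{\sum_{n\notin S}B_n>\zeta\}$. Put
$$\mathcal I=\{j\le\ell:S_j\supset S\},\qquad \eta=\prod_{j\in\mathcal I}\eta_j .$$
If $\mathcal I$ is nonempty, it contains $\ell$. If $S_j=S$, then $\eta_j\ge\zeta/J$. By (10) and Lemma 4, the cell contributes to $\int_{\mathcal B}F_z^2\,d\mathbb Q$ at most
$$C_\zeta\,\eta^{\gamma(S)+1/2}e^{-c\delta^2/\eta}\prod_{j\notin\mathcal I}\eta_j^{\gamma(S_j)}e^{-c/\eta_j}.$$

Choose $\gamma(S)<\gamma_1<\gamma_2<\min\{0,\gamma(S)+1/2\}$. We have $\eta^{\gamma_2}e^{-c\delta^2/\eta}\le C\delta^{2\gamma_2}$. The remaining power of $\eta$ is positive, so the sum over cells converges and
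$$\int_{\mathcal B}F_z^2\,d\mathbb Q\le C_\zeta\,\delta^{2\gamma_2}.$$
On the other hand, (3) with $\varepsilon=\delta^2$ gives $M(z)\ge c\delta^{2\gamma_1}$. Thus $\mathbb P^z(\mathcal B)\to0$ uniformly in $u$. A small fixed $\delta$ yields the required open set. $\square$

We next estimate the distance from the data to $V_S^m$. Integrals over $\mathbb S^2$ refer to the uniform probability measure. Let $H$ be the span of the real harmonics with degrees in $S$, and let $h=h(S)<N$. Let $\phi(x)\in\mathbb R^h$ list an orthonormal basis of $H$. The addition theorem gives $\|\phi(x)\|^2=h$. Put $\phi_i=\phi(x_i)$, and let $\Phi$ be the matrix with rows $\phi_i^\top$.

With $Z^\circ=\Pi_SZ$,
$$\mathbb E\|Z-Z^\circ\|^2=m\sum_{n\notin S}b_n^0\,\rho_n,\qquad \rho_n=\mathbb E\operatorname{tr}\{(I-\Pi_S)\Sigma_n\}. \tag{11}$$
For $n\notin S$, let $Y$ be a Gaussian spherical harmonic of degree $n$ with covariance $c_n$, independent of the sites. Then $Y$ is orthogonal to $H$ and $\mathbb EY(x)^2=1$. Moreover, $\rho_n=\mathbb E\operatorname{dist}(y,V_S)^2$, where $y_i=Y(x_i)$.

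The next proof adapts the leave-one-out method of random matrix theory (see Bai and Silverstein, 2010). Rotation invariance and a fourth moment bound replace the usual independence of coordinates.

**Lemma 5.** *Let the sites be independent and uniform, and suppose that $\int u^4\le\Lambda(\int u^2)^2$ for all $u\in H$. For an absolute constant $C$ and all $n\notin S$,*
$$\frac{\rho_n}N\le C\Big\{\frac{N-h}N+\Big(\frac\Lambda N\Big)^{1/7}\Big\}.$$

*Proof.* Since $\rho_n\le N$, we may assume $\Lambda\le N$. For $\nu>0$ define
$$L=\min_\beta\{\|y-\Phi\beta\|^2+\nu N\|\beta\|^2\},\qquad \rho=\mathbb EL/N .$$
Then $\rho_n/N\le\rho\le1$. Put $G=\nu NI+\sum_j\phi_j\phi_j^\top$. Let $G_i$ and $G_{ij}$ omit the indicated terms, and let $\hat\beta_i$ be the minimizer when observation $i$ is omitted. Set
$$\xi_i=\phi_i^\top G_i^{-1}\phi_i,\qquad w_i=1-\phi_i^\top G^{-1}\phi_i=\frac1{1+\xi_i},\qquad \bar w=\mathbb Ew_1,\qquad \tau^2=\operatorname{var}w_1 .$$

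*Step 1: reduction to $w_1$.* The normal equations and the Sherman–Morrison formula give
$$L=\sum_iy_i\,w_i\,(y_i-\phi_i^\top\hat\beta_i).$$
Conditioning on the sites gives $\mathbb Ew_1y_1^2=\bar w$ and $\mathbb E(w_1-\bar w)^2y_1^2=\tau^2$. Integrating over $x_1$ first gives
$$\mathbb E\,y_1\phi_1^\top\hat\beta_1=0,\qquad \mathbb E(\phi_1^\top\hat\beta_1)^2=\mathbb E\|\hat\beta_1\|^2\le\rho/\nu .$$
The last inequality holds because omitting an observation cannot increase the minimum. By the Cauchy–Schwarz inequality, $\rho\le\bar w+\tau(\rho/\nu)^{1/2}$. Hence
$$\rho\le2\bar w+\tau^2/\nu. \tag{12}$$

*Step 2: the variance.* Rotating all the sites leaves $w_1$ unchanged, so $\mathbb E(w_1\mid x_1)=\bar w$. For $j\ge2$ put $v=G_{1j}^{-1}\phi_1$ and $\xi'=\phi_1^\top v$. These do not depend on $x_j$, and
$$\|v\|^2\le\frac{\xi'}{\nu N},\qquad 0\le\xi'-\xi_1\le(v^\top\phi_j)^2 .$$
Therefore
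$$\mathbb E\Big(w_1-\frac1{1+\xi'}\Big)^2\le\mathbb E\frac{(v^\top\phi_j)^4}{\xi'^2}\le\Lambda\,\mathbb E\frac{\|v\|^4}{\xi'^2}\le\frac\Lambda{\nu^2N^2}.$$
The Efron–Stein inequality bounds a variance by the sum over $j$ of the mean squared distances to any functions not depending on $x_j$. Applying it conditionally on $x_1$ gives
$$\tau^2\le\Lambda/(N\nu^2). \tag{13}$$

*Step 3: the mean.* We have $\sum_iw_i=N-h+\nu N\operatorname{tr}G^{-1}$ and $\mathbb E\operatorname{tr}G^{-1}\le\mathbb E\operatorname{tr}G_1^{-1}=\mathbb E\xi_1$. Always $\nu\xi_1\le h/N\le1$, and $\xi_1\le2/\bar w$ when $w_1\ge\bar w/2$. Chebyshev's inequality gives
$$\bar w\le\frac{N-h}N+\frac{2\nu}{\bar w}+\frac{4\tau^2}{\bar w^2}.$$
One of the three terms is at least $\bar w/3$, so
$$\bar w\le3\,\frac{N-h}N+(6\nu)^{1/2}+(12\tau^2)^{1/3}. \tag{14}$$
Take $\nu=(\Lambda/N)^{2/7}$ and combine (12), (13) and (14). $\square$

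**Proof of Theorem 4.** We first construct $S$ for any integer $K$ with $\sqrt N\le K\le N/11$. Let
$$S=\{0\}\cup\{K,\dots,K+r-1\},$$
where $r\ge1$ is maximal subject to $N-h(S)\ge8K$. Then $r\le N/(2K)\le K$, and almost surely
$$8K\le k(S)=N-h(S)\le13K .$$
For a GEM prior $\kappa(S)\le|\vartheta|+2K$, and for a hierarchical prior $\kappa(S)=K-1$. Thus $\gamma(S)<0$ for all $m$ once $N$ is large. By Proposition 3, every point of $V_S^m$ is $K$-blind.

Sogge (1986) proved that a spherical harmonic $u$ of degree $n\ge1$ on $\mathbb S^2$ satisfies $\|u\|_4\le Cn^{1/8}\|u\|_2$, with $C$ absolute. Summing over the $r+1$ degrees in $S$ and using the Cauchy–Schwarz inequality, we may take
$$\Lambda=C(r+1)^2K^{1/2}\le C'N^2K^{-3/2}.$$
For $K=\lceil N^{16/17}\rceil$, both terms in Lemma 5 are $O(N^{-1/17})$, with absolute constants. The theorem follows from (11). $\square$

**Proof of Theorem 5.** Given $S$, let the sites have density proportional to $\det\Phi^\top\Phi$ with respect to the uniform law. This is volume-rescaled sampling (Dereziński et al., 2022). It is rotation invariant and almost surely generic.

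For independent uniform sites and square-integrable functions $u_1,\dots,u_r$, the Cauchy–Binet and Andréief identities give
$$\mathbb E\det\Big(\sum_iu_a(x_i)u_b(x_i)\Big)_{a,b}=\frac{N!}{(N-r)!}\det\Big(\int u_au_b\Big)_{a,b}.$$
The Gram determinant of the columns of $\Phi$ together with $y$ equals $\det(\Phi^\top\Phi)\operatorname{dist}(y,V_S)^2$. Apply the identity to the basis of $H$, with and without $Y$, and divide. Under the new law,
$$\rho_n=(N-h)\,\mathbb E\!\int Y^2=N-h .$$
By (11), $\mathbb E\|Z-Z^\circ\|^2\le m\,k(S)$.

For part 1, use the set $S$ from the proof of Theorem 4 with $K=\lceil\sqrt N\rceil$.

For part 2, put $L=\lceil\sqrt N+1/2\rceil$. Among the two smallest integers strictly greater than $2(K+1)/m$, choose $k$ so that $L^2-N+k-K^2-1$ is even. Choose integers $n_1<n_2\le n_1+2$ with
$$2(n_1+n_2)=L^2-N+k-K^2-1 .$$
Both lie between $\sqrt N/4-O_K(1)$ and $3\sqrt N/4+O_K(1)$. For large $N$ they are therefore strictly between $K$ and $L-1$. The set
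$$S=\big(\{0\}\cup\{K,\dots,L-1\}\big)\setminus\{n_1,n_2\}$$
has $h(S)=N-k$ and $g(S)=K+1$. Hence $\gamma(S)=K+1-mk/2<0$, and Proposition 3 applies. Finally, $mk\le2(K+1)+2m$. $\square$

### Part D. Proofs for Section 5

**Proof of Theorem 6.** By (2), for large $J$,
$$\Sigma(B)\asymp\sum_{n<J}B_n\Sigma_n+T_J^+(I+A)+T_J^-(I-A). \tag{15}$$
Remove from the data space all $U^m$, where $U$ is a proper subspace of $\mathbb R^N$, possibly $\{0\}$, obtained as a sum of ranges of these $J+2$ matrices. On a closed ball in the complement, Lemma 2 with $j=\ell$ gives $\operatorname{tr}z^\top\Sigma(B)^{-1}z\ge c/\lambda$.

On that ball, $f^{1/2}$ and its gradient in $z$ are bounded by $C\lambda^{-mN/4-1}e^{-c/\lambda}$, and hence by a constant. Together with (4), this proves part 1.

For part 2, (15) gives $\lambda\ge c\min(T_J^+,T_J^-)$. Under (iii) it follows that $\int\lambda^{-1}d\mathbb Q<\infty$, and (4) and (5) with $a=1$ give (i). Clearly (i) implies (ii).

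Assume (ii). Fix $n$ and $r>2n$, and take $N=2r$ equally spaced sites on a great circle. The vectors that are even under the antipodal map form a space of dimension $r$, on which $\Sigma_j$ vanishes for odd $j$. The ranges of $\Sigma_0,\dots,\Sigma_{n-1}$ consist of trigonometric polynomials of degree below $n$, so together they span at most $2n$ dimensions.

Hence $v^\top\Sigma(B)v\le NT_n^+\|v\|^2$ on a subspace of dimension at least $r-2n$. The min–max principle gives $\det\Sigma(B)\le N^N(T_n^+)^{r-2n}$, and so
$$\mathbb E(T_n^+)^{-(r-2n)/2}\le N^{N/2}M(0)<\infty .$$
Odd vectors give the same bound for $T_n^-$. Since $r$ is arbitrary, (iii) follows. $\square$

**Proof of Theorem 7.** For this prior, $\kappa(S)<\sum_n2^{-n-2}=1/2$ for every $S$. If $|S|\le m$, then $\dim V_S\le2m<N$, so $\gamma(S)<0$. By Lemma 3, $M=\infty$ on $V_S^m$.

Let $\omega_i$ be the angles of the sites. The vector $(\cos n\omega_i)_i$ belongs to $V_{\{n\}}$. By Kronecker's theorem these vectors are dense in $[-1,1]^N$, so their multiples are dense in $\mathbb R^N$. Approximating each column separately shows that $M=\infty$ on a dense set. By lower semicontinuity, $\{M>t\}$ is open and dense for every $t$.

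Fix a version and a point $z$ at which it equals $\mathbb P^z$. There are points $z_j\to z$ at which it equals $\mathbb P^{z_j}$ and $M(z_j)\to\infty$. The function $D$ in (9) is bounded and continuous on $\Psi_1$. By (9), $\int D\,d\mathbb P^{z_j}\to0$, whereas $\int D\,d\mathbb P^z>0$. The version is therefore not weakly continuous at $z$. $\square$

## References

- Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd edition. Springer.
- Dereziński, M., Warmuth, M. K., and Hsu, D. (2022). "Unbiased estimators for random design regression." *Journal of Machine Learning Research*, 23.
- Fernández, C. and Steel, M. F. J. (1999). "On the dangers of modelling through continuous distributions: a Bayesian perspective." In *Bayesian Statistics 6*. Oxford University Press.
- Gneiting, T. (2013). "Strictly and non-strictly positive definite functions on spheres." *Bernoulli*, 19: 1327–1349.
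- Karvonen, T. and Oates, C. J. (2023). "Maximum likelihood estimation in Gaussian process regression is ill-posed." *Journal of Machine Learning Research*, 24(120): 1–47.
- Latz, J. (2020). "On the well-posedness of Bayesian inverse problems." *SIAM/ASA Journal on Uncertainty Quantification*, 8: 451–482.
- Naveiro, R., Caballero, W. N., and Maroñas, J. (2026). "Steering Bayesian inference and decisions through data poisoning." arXiv:2611.19557.
- Owhadi, H., Scovel, C., and Sullivan, T. (2015). "Brittleness of Bayesian inference under finite information in a continuous world." *Electronic Journal of Statistics*, 9: 1–79.
- Porcu, E., Bissiri, P. G., Tagle, F., Soza, R., and Quintana, F. A. (2021). "Nonparametric Bayesian modeling and estimation of spatial correlation functions for global data." *Bayesian Analysis*, 16: 845–873.
- Schoenberg, I. J. (1942). "Positive definite functions on spheres." *Duke Mathematical Journal*, 9: 96–108.
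- Sogge, C. D. (1986). "Oscillatory integrals and spherical harmonics." *Duke Mathematical Journal*, 53: 43–65.
- Stuart, A. M. (2010). "Inverse problems: a Bayesian perspective." *Acta Numerica*, 19: 451–559.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.
- Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
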